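# Simulating a Fairness Metric by a Metric Is Equivalent to Triangle Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric multifairness, introduced by Kim, Reingold and Rothblum, consults an unknown similarity metric only through its averages over a collection $\mathcal C$ of comparison sets. We ask how many samples it takes to produce a *metric* with the same averages, up to error $\varepsilon$. If the output may violate the triangle inequality, $\mathrm{poly}(1/\varepsilon)\log|\mathcal C|$ samples suffice. We show that if it may not, and the two members of each sampled pair are independent, the sample complexity lies between $\Omega(\varepsilon^3R(32\varepsilon))$ and $R(c\varepsilon^2)^{O(1)}\log|\mathcal C|$, where $1/R$ is the optimal bound in the triangle removal lemma. It is therefore independent of the population size $N$, but superpolynomial in $1/\varepsilon$. For correlated pairs and small constant error, it is $\Theta(N)$ under a bounded density and $\Theta(N^2)$ in general. We also prove a complexity-theoretic regularity lemma for metrics, and show unconditionally that its overhead cannot be polynomial.

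## 1 Introduction

Fairness through awareness [4] divides the work of fair classification between two parties. A regulator supplies a similarity metric $d$, and a vendor may then use any predictor $f$ with $|f(x)-f(y)|\le d(x,y)$. The regulator's task is difficult, because the metric may encode expert judgments that have no short description.

Kim, Reingold and Rothblum [17] addressed this difficulty with *metric multifairness*, which imposes the Lipschitz condition on average over each set of pairs in a collection $\mathcal C$. They learn a multifair classifier from a number of metric samples logarithmic in $|\mathcal C|$, even when $d$ cannot be learned. As they note, none of their results needs the triangle inequality.

Their definition suggests a way to restore the original division of work. Two metrics with the same averages over $\mathcal C$ impose the same multifairness constraints. So the regulator could publish a simple metric that $\mathcal C$ cannot tell apart from $d$, and let every vendor use that. *Does such a metric exist, and can it be found from a small sample?*

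If any function of pairs may be published, the answer is yes, by the regularity lemma of Trevisan, Tulsiani and Vadhan [22] and multiaccuracy boosting [12, 16]. However, Lipschitz constraints compose along paths. Publishing a function really imposes its shortest-path closure, which can be far smaller. More generally, whatever set $\mathcal F$ of predictors the regulator permits, the tolerated disparity $\sup_{f\in\mathcal F}|f(x)-f(y)|$ satisfies the triangle inequality. A rule that tolerates the same average disparity as $d$ on every comparison therefore yields a metric indistinguishable from $d$.

In this work, we determine the cost of finding one. When pairs consist of two independent individuals, the sample complexity is polynomially equivalent to the bound in the Ruzsa–Szemerédi triangle removal lemma. In particular, it does not grow with the population, and it is superpolynomial in the accuracy even for two comparisons. It is quasipolynomial if and only if the triangle removal lemma has a quasipolynomial bound. Independence is essential: for general distributions over pairs, three comparisons can force the regulator to sample a constant fraction of all pairs.

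## 2 Setting and metric simulators

**Notation.** Let $\mathcal X$ be a universe of $N$ individuals. A *metric* is a symmetric function $d:\mathcal X^2\to[0,1]$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct individuals may be at distance zero. Pairs are unordered, so the pair distribution $\mathcal M$ and every comparison $S\subseteq\mathcal X^2$ are symmetric. We write $\langle g,h\rangle=\mathbf E_{\mathcal M}[gh]$, and $\mu^j$ for the $j$-fold product of $\mu$. We assume that $|\mathcal C|\ge2$ and that $\varepsilon$ is sufficiently small. The letters $c,C$ denote positive absolute constants.

### 2.1 Metric simulators

Following [17], $\mathcal C$ is *$\gamma$-large* if $\mathcal M(S)\ge\gamma$ for all $S\in\mathcal C$. A predictor $f$ is *$(\mathcal C,d,\tau)$-metric multifair* if for all $S\in\mathcal C$,
$$\mathbf E_{\mathcal M}\big[\,|f(x)-f(y)|\ \big|\ S\,\big]\le \mathbf E_{\mathcal M}[\,d\mid S\,]+\tau .$$

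**Definition (Metric simulator).** An *$\varepsilon$-simulator* for $d$ is a metric $\tilde d$ on $\mathcal X$ such that $|\langle 1_S,\tilde d-d\rangle|\le\varepsilon$ for all $S\in\mathcal C$.

Dividing this inequality by $\mathcal M(S)$ shows that a simulator can replace the true metric.

**Proposition 1.** *Suppose $\mathcal C$ is $\gamma$-large and $\tilde d$ is a $\gamma\tau$-simulator for $d$. Then every $(\mathcal C,\tilde d,\tau')$-metric multifair predictor is $(\mathcal C,d,\tau'+\tau)$-metric multifair, and the same holds with $d$ and $\tilde d$ exchanged. In particular, every $\tilde d$-Lipschitz predictor is $(\mathcal C,d,\tau)$-metric multifair.*

### 2.2 Learning model

**Metric access.** The learner knows $\mathcal X$ and $\mathcal C$, but not $\mathcal M$ or $d$. As in [17], it receives independent samples $(x,y,\Delta)$, where $(x,y)\sim\mathcal M$ and $\Delta\in[0,1]$ has conditional mean $d(x,y)$. It must output an $\varepsilon$-simulator with probability at least $2/3$. Our lower bounds hold even when $\Delta=d(x,y)$.

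**Pair distributions.** We call $\mathcal M$ *independent* if $\mathcal M=\mu^2$ for some unknown $\mu$. We call it *$\kappa$-dense* if $\mathcal M\le\kappa\mu^2$ pointwise for some unknown $\mu$.

**Measuring complexity.** Let $R(\varepsilon)$ be the least number such that every $n$-vertex graph with fewer than $n^3/R(\varepsilon)$ triangles can be made triangle-free by deleting at most $\varepsilon n^2$ edges. The triangle removal lemma [20] says that $R$ is finite. Behrend's construction [3, 20] and Fox's theorem [6] give
$$(1/\varepsilon)^{c\log(1/\varepsilon)}\le R(\varepsilon)\le\mathrm{tower}(C\log(1/\varepsilon)).$$

## 3 Learning a metric simulator

**Theorem 2.** *For independent pairs, an $\varepsilon$-simulator can be learned from $R(c\varepsilon^2)^{C}\log|\mathcal C|$ samples. The learner uses the distances of only $O(\log|\mathcal C|/\varepsilon^2)$ of them.*

The output must satisfy the triangle inequality on individuals the learner has never seen. It must also vary from pair to pair, since a comparison can be any set of pairs. We meet both requirements by giving each individual a label and each pair of labels an interval of safe distances.

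**Definition (Template).** A *template* is a finite set $\Sigma$ with symmetric functions $A\le B$ from $\Sigma^2$ to $[0,1]$ such that
$$B(s,s'')\le A(s,s')+A(s',s'')\qquad\text{for all }s,s',s''\in\Sigma.$$
It is *$\varepsilon$-universal* if for every $\mathcal X$, $\mu$ and $d$ there is a labeling $\sigma:\mathcal X\to\Sigma$ with
$$\mathbf E_{\mu^2}\ \mathrm{dist}\Big(d(x,y),\ \big[A(\sigma(x),\sigma(y)),\,B(\sigma(x),\sigma(y))\big]\Big)\le\varepsilon .$$

Fix a template. Let $\varepsilon=1/J$ for an integer $J$, and let $L=\lceil2J^2\ln(2|\Sigma|)\rceil$. A *weight* $w$ is an average of $J^2$ functions from $\{\pm1_S:S\in\mathcal C\}$. Given a weight and labelings $\sigma_1,\dots,\sigma_J$, put $e(x,x)=0$ and, for $x\ne y$,
$$e(x,y)=\frac1{J^2}\sum_{i,j\in[J]}\begin{cases}B(\sigma_i(x),\sigma_j(y))&\text{if }w(x,y)>0,\\ A(\sigma_i(x),\sigma_j(y))&\text{otherwise.}\end{cases}\tag{1}$$
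This is always a metric. For distinct $x,y,z$, the triangle inequality follows by averaging the template inequality over the triples $(\sigma_i(x),\sigma_j(y),\sigma_l(z))$.

To describe labelings briefly, define
$$\Phi_w(x,s;y,s')=\max\{w(x,y)\,t:\ A(s,s')\le t\le B(s,s')\}$$
for $x\neq y$, and $\Phi_w=0$ for $x=y$. A *panel* is a list of $L$ pairs $(z,s')\in\mathcal X\times\Sigma$. It labels each $x\in\mathcal X$ by the first $s\in\Sigma$ that maximizes the sum of $\Phi_w(x,s;z,s')$ over the list.

A *basic metric* is a metric (1) whose labelings come from $J$ panels. A *short metric* is an average of $J^2$ basic metrics. It is specified by $J^4$ signed comparisons and $q=J^3L$ labeled individuals. We say it is *supported on* any set containing those individuals.

> **Algorithm 1: Search over short metrics**
>
> Fix an $\varepsilon$-universal template.
>
> 1. From $O(J^2\log|\mathcal C|)$ samples, compute an empirical estimate $a_S$ of $\langle1_S,d\rangle$ for each $S\in\mathcal C$.
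> 2. Draw $K=\mathrm{poly}(J,\log|\Sigma|)\log|\mathcal C|$ further individuals $Y=(y_1,\dots,y_K)$. Let $\mu_Y$ be their empirical distribution.
> 3. Output any short metric $e$ supported on $Y$ with $|\mathbf E_{\mu_Y^2}[1_Se]-a_S|\le14\varepsilon$ for all $S\in\mathcal C$.

Appendix A shows that the output is a $17\varepsilon$-simulator with probability at least $2/3$. Theorem 2 then follows from the bound on $|\Sigma|$ in Section 4, after rescaling $\varepsilon$. Step 3 is an exhaustive search, and we make no claim of computational efficiency.

### 3.1 Small circuits and correlated pairs

The analysis has two further consequences, also proved in Appendix A. The first is a regularity lemma in the sense of [22] that preserves the triangle inequality.

**Corollary 3.** *Let $\mathcal X=\{0,1\}^n$, let pairs be independent, and let $\mathcal C$ consist of all comparisons with circuits of size $k\ge n$. Then every metric has an $\varepsilon$-simulator of circuit size at most $k\cdot R(c\varepsilon^2)^C+\exp(R(c\varepsilon^2)^C)$.*

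**Corollary 4.** *For $\kappa$-dense pairs, an $\varepsilon$-simulator can be learned from $O_{\varepsilon,\kappa}(N+\log|\mathcal C|)$ samples. For arbitrary pairs, $O((N^2+\log|\mathcal C|)/\varepsilon^2)$ samples suffice.*

## 4 Reducing templates to triangle removal

**Theorem 5.** *For $\varepsilon=1/J$, there is a $5\varepsilon$-universal template, with values in $\varepsilon\mathbb Z$, such that $\log|\Sigma|\le R(c\varepsilon^2)^C$.*

We first assign types to individuals so that few triples of types permit a violation of the triangle inequality. We then delete a few pairs of types to destroy all violations. Which pairs we delete depends on the distribution of types, so we finally show that a short list of distributions serves every case. The four lemmas below are proved in Appendix B.

**Lemma 6.** *Let $0<\theta\le\eta\le1$. There are a set $\Omega$ with $\log|\Omega|=O(\theta^{-2})$ and a symmetric $\Gamma:\Omega^2\to[0,1]$ with the following property. For every $\mathcal X,\mu$ and symmetric $G:\mathcal X^2\to\{0,1\}$, there is $\omega:\mathcal X\to\Omega$ such that $g(x,y)=\Gamma(\omega(x),\omega(y))$ satisfies:*

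1. *$|\mathbf E_{\mu^2}[(G-g)(x,y)\,u(x)v(y)]|\le\theta$ for all $u,v:\mathcal X\to[-1,1]$;*
2. *$\Pr_{\mu^2}[G=1\text{ and }g<\eta]\le2\eta$.*

For the next two lemmas, let $\Lambda$ be a finite set of types. Each pair has a set $P(\lambda,\lambda')=P(\lambda',\lambda)\subseteq[J]$ of *plausible lengths*. Let $H$ be the set of pairs where $P$ is empty. Outside $H$, write $a=\min P$ and $b=\max P$.

The *sides* of a sequence $(\lambda_0,\dots,\lambda_j)$ are its consecutive pairs together with $(\lambda_0,\lambda_j)$. Types may repeat. The sequence is a *violation* if $j\ge2$, no side lies in $H$, and
$$b(\lambda_0,\lambda_j)>\sum_{i=1}^j a(\lambda_{i-1},\lambda_i).$$
Let $Z\subseteq\Lambda^3$ be the set of violations with $j=2$. A set of pairs *hits* a violation if it contains one of its sides. Call a distribution on $\Lambda$ *rational* if all its probabilities are positive rationals.

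**Lemma 7.** *If $\nu$ is rational and $\nu^3(Z)<1/R(\beta)$, then some symmetric set $D_0$ with $\nu^2(D_0)\le216\beta J$ hits every member of $Z$.*

**Lemma 8.** *Let $\varphi=\varepsilon/16$ and let $\nu$ be rational. Suppose a symmetric set $D_1\supseteq H$ hits every member of $Z$ and $\nu^2(D_1)\le\varphi$. Then some symmetric $D\supseteq D_1$ with $\nu^2(D)\le3\varepsilon$ hits every violation.*

Lemma 8 follows from a recent completion theorem of Fan [5]. We also prove it directly with $\varphi=\varepsilon^{14}$. That version gives all our upper bounds with $R(c\varepsilon^{15})$ in place of $R(c\varepsilon^2)$, so the polynomial equivalence does not depend on [5].

**Lemma 9.** *Let $\xi\in(0,1]$ be a rational number. Suppose each rational distribution $\bar\nu$ is assigned three subsets of $\Lambda^3$, called its tests. Then there is a family $\mathcal N$ of rational distributions, with $\log|\mathcal N|=O(\xi^{-2}\log^2|\Lambda|)$, such that for every distribution $\nu$, some $\bar\nu\in\mathcal N$ satisfies $|\nu^3(T)-\bar\nu^3(T)|\le\xi$ for all three of its own tests $T$.*

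*Proof of Theorem 5.* With $\varphi$ as in Lemma 8, set
$$\eta=\frac{\varepsilon\varphi}8,\qquad \beta=\frac{\varepsilon\varphi}{432},\qquad\delta=\frac1{\lceil R(\beta)/\varphi\rceil},\qquad\theta=\frac{\delta\eta^3\varepsilon^3}6 .$$
Take $\Omega$ and $\Gamma$ from Lemma 6. Let $\Lambda=\Omega^J$ and $P(\lambda,\lambda')=\{t\in[J]:\Gamma(\lambda(t),\lambda'(t))\ge\eta\}$.

Call a rational $\bar\nu$ *good* if $\bar\nu^3(Z)<\delta$ and $\bar\nu^2(H)\le\varphi/2$. For good $\bar\nu$, Lemma 7 gives a set $D_0$ of measure at most $\varphi/2$. Lemma 8, applied to $D_0\cup H$, gives a symmetric set $D(\bar\nu)\supseteq H$ that hits every violation and has $\bar\nu^2$-measure at most $3\varepsilon$. For other $\bar\nu$, put $D(\bar\nu)=\emptyset$. Apply Lemma 9 with $\xi=\delta/4$ and the tests $Z$, $H\times\Lambda$ and $D(\bar\nu)\times\Lambda$.

**The template.** Let $\Sigma$ consist of the pairs $(\bar\nu,\lambda)$ with $\bar\nu\in\mathcal N$ good and $\lambda\in\Lambda$. Then $\log|\Sigma|$ is polynomial in $R(\beta)$ and $1/\varepsilon$, which gives the stated bound.

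Join $(\bar\nu,\lambda)$ and $(\bar\nu,\lambda')$ by an edge of length $\varepsilon a(\lambda,\lambda')$ whenever $(\lambda,\lambda')\notin D(\bar\nu)$, allowing loops. Let $A(s,s')$ be the minimum of $1$ and the lengths of all walks from $s$ to $s'$ with at least one edge. Put $B=\max(A,\varepsilon b)$ on joined pairs and $B=A$ elsewhere.

Concatenating walks shows that $A$ satisfies the triangle inequality. Suppose $s,s''$ are joined and $A(s,s')+A(s',s'')<1$. This sum is the length of a walk with at least two edges and no side in $D(\bar\nu)$. The walk is not a violation, so its length is at least the value of $\varepsilon b$ at its endpoints. Hence $(\Sigma,A,B)$ is a template.

**Universality.** Given $\mu$ and $d$, let $\ell(x,y)=\max(1,\lceil Jd(x,y)\rceil)$. Then $|\varepsilon\ell-d|\le\varepsilon$, and $\ell$ satisfies the triangle inequality on all triples. Apply Lemma 6 to each $G_t=1[\ell=t]$, obtaining $\omega_t$ and $g_t$. Give $x$ the type $\lambda_x=(\omega_t(x))_{t\in[J]}$, and let $\nu$ be the distribution of types. By part 2 of the lemma,
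$$\nu^2(H)\le\Pr[\ell(x,y)\notin P(\lambda_x,\lambda_y)]\le2\eta J=\varphi/4 .$$

If $t''>t+t'$, then $G_t(x,y)G_{t'}(y,z)G_{t''}(x,z)$ is identically zero. Replace its factors one at a time, each time fixing the third variable and using part 1. This gives
$$\mathbf E[g_t(x,y)g_{t'}(y,z)g_{t''}(x,z)]\le3\theta.$$
Markov's inequality and a sum over $(t,t',t'')$ yield $\nu^3(Z)\le3\theta J^3/\eta^3=\delta/2$.

The $\bar\nu\in\mathcal N$ that Lemma 9 provides for $\nu$ is therefore good, and $\nu^2(D(\bar\nu))\le3\varepsilon+\varphi/4$. Label $x$ by $(\bar\nu,\lambda_x)$. Except with probability $3\varepsilon+\varphi/2\le4\varepsilon$, the labels of $x$ and $y$ are joined and $\ell(x,y)$ is plausible. In that case $A\le\varepsilon a\le\varepsilon\ell\le\varepsilon b\le B$. The expected distance from $d$ to its interval is thus at most $5\varepsilon$. ∎

## 5 Hardness of learning metric simulators

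Our lower bounds share one construction principle. We choose comparisons whose averages obey a linear inequality for every metric under a reference distribution. We then hide a distribution under which the true metric breaks that inequality. A learner that has seen little of the hidden distribution outputs a metric that still nearly obeys it. The proofs are in Appendix C.

**Lower bounding the sample complexity.** The removal function in Theorem 2 is necessary, and Corollary 3 has no polynomial version.

**Theorem 10.** *Let pairs be independent.*

1. *There are a universe and two comparisons for which learning an $\varepsilon$-simulator requires $\Omega(\varepsilon^3R(32\varepsilon))$ samples. This holds even under the promise that $\mathcal C$ is $12\varepsilon$-large.*
2. *There are $\mu$, $d$ and two comparisons of circuit size $\mathrm{polylog}(1/\varepsilon)$ for which every $\varepsilon$-simulator has circuit size $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$.*

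In the terms of Proposition 1, the cost is superpolynomial in $1/\gamma$ already at $\tau=1/12$. By comparison, a single multifair classifier needs only $\tilde O(\log|\mathcal C|/\gamma)$ metric samples at constant $\tau$ [17].

**Hardness from correlated pairs.** Both dependences on $N$ in Corollary 4 are optimal.

**Theorem 11.** *Let $\varepsilon\le1/40$. For $2$-dense pairs and two comparisons, learning an $\varepsilon$-simulator can require $\Omega(N)$ samples. For arbitrary pairs and three comparisons, it can require $\Omega(N^2)$ samples.*

## 6 Related works and discussion

The closest work in fairness, after [17], is that of Ilvento [15]. She builds submetrics from distances to representatives, and generalizes to new individuals by assuming that distance thresholds are learnable. We make no such assumption and ask only for agreement on $\mathcal C$. Rothblum and Yona [19] relax metric fairness when the metric is known. Simulators without the triangle inequality are provided by [22, 12, 16], and Hu, Livni-Navon and Reingold [14] learn indistinguishable models of large functions and graphs. We know of no earlier bounds for simulators that must be metrics.

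Bao, Kannan and Waingarten [2], Tan and Teske [21], and Fan [5] study testing whether a given matrix is a metric, with [2] using Behrend graphs for a lower bound. That problem concerns exact real entries, and its query complexity grows with $N$. The passage from consistent triangles to consistent paths in Lemma 8, and its proof by maximizing entropy over cycles, are due to [21] and were sharpened in [5].

Templates are related to the local repair of Austin and Tao [1] and the approximate homomorphisms of Fox and Zhao [7]. Applying the removal lemma to a Frieze–Kannan approximation [8] is an idea of Hoppen et al. [13]. Here one template must serve every metric and every distribution, which is the purpose of Lemmas 6 and 9.

Lemma 6 includes a calibration step, as in [10], and Lemma 9 uses short multiplicative-weights transcripts, as in [11]. Panels adapt the partitioning method of Goldreich, Goldwasser and Ron [9]. Our generalization argument is sample compression [18]. Subsampling a graph with few triangles, as we do for Theorem 10, also appears in [7].

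Two quantitative questions remain open. We do not know whether $R(c\varepsilon^2)$ can be replaced by $R(c\varepsilon)$ in Theorem 2. Nor do we know whether the exponential term in Corollary 3 is needed.

## References

[1] T. Austin, T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 2010.

[2] Y. Bao, S. Kannan, E. Waingarten. Nearly tight bounds on testing of metric properties. *SODA*, 2025.

[3] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[4] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[5] C. Fan. Metric repair and testing via metric nearness. arXiv:2612.20704, 2026.

[6] J. Fox. A new proof of the graph removal lemma. *Annals of Mathematics*, 2011.

[7] J. Fox, Y. Zhao. Removal lemmas and approximate homomorphisms. arXiv:2104.11626, 2021.

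[8] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[9] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.

[10] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[11] M. Hardt, G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[12] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[13] C. Hoppen, Y. Kohayakawa, R. Lang, H. Lefmann, H. Stagni. Estimating parameters associated with monotone properties. *Combinatorics, Probability and Computing*, 2020.

[14] L. Hu, I. Livni-Navon, O. Reingold. Generative models of huge objects. arXiv:2302.12823, 2023.

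[15] C. Ilvento. Metric learning for individual fairness. arXiv:1906.00250, 2019.

[16] M. P. Kim, A. Ghorbani, J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. *AIES*, 2019.

[17] M. P. Kim, O. Reingold, G. N. Rothblum. Fairness through computationally-bounded awareness. *NeurIPS*, 2018.

[18] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[19] G. N. Rothblum, G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.

[20] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely)*, 1978.

[21] Z. Tan, T. Teske. Metric testing: A characterization of one-sided testability. arXiv:2611.01346, 2026.

[22] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## A Analysis of Algorithm 1

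**Overview of analysis.** We show that a short simulator always exists, so that Step 3 succeeds. We then show that all short metrics supported on the sample generalize.

### A.1 Existence of short simulators

**Lemma 12.** *If the template is $\varepsilon$-universal and $\mathcal M=\mu^2$, then every metric $d$ has an $11\varepsilon$-simulator that is a short metric supported on the support of $\mu$.*

*Proof.* Fix a weight $w$. We first find a basic metric $e$ with $\langle w,d-e\rangle\le9\varepsilon$. For labelings $\sigma,\sigma'$, let
$$V(\sigma,\sigma')=\mathbf E_{\mu^2}\,\Phi_w(x,\sigma(x);y,\sigma'(y)).$$
Then $V$ is symmetric, $|V|\le1$, and the metric (1) satisfies $\langle w,e\rangle=J^{-2}\sum_{i,j}V(\sigma_i,\sigma_j)$. Start with every $\sigma_i$ equal to the labeling given by universality. At this point $\langle w,e\rangle\ge\langle w,d\rangle-\varepsilon$.

For $i=1,\dots,J$ in turn, replace $\sigma_i$ as follows. Draw a panel of $L$ independent pairs $(z,\sigma_j(z))$, with $z\sim\mu$ and $j$ uniform in $[J]$, using the current labelings. Let $\sigma'$ be the labeling it defines, and put
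$$F(x,s)=\mathbf E_{z,j}\,\Phi_w(x,s;z,\sigma_j(z)).$$
For each $x$, the panel average estimates $F(x,s)$. By the maximal inequality for sub-Gaussian variables, the largest error over $s$ has expectation at most $\sqrt{2\ln(2|\Sigma|)/L}\le\varepsilon$. Hence $F(x,\sigma'(x))-F(x,\sigma_i(x))$ has expectation at least $-2\varepsilon$.

Replacing $\sigma_i$ by $\sigma'$ changes $\langle w,e\rangle$ by exactly
$$\frac2J\,\mathbf E_x\big[F(x,\sigma'(x))-F(x,\sigma_i(x))\big]+\frac{V(\sigma',\sigma')-2V(\sigma',\sigma_i)+V(\sigma_i,\sigma_i)}{J^2}.$$
For some panel, this is at least $-8\varepsilon^2$. After $J$ replacements we have the required basic metric.

Now let $\bar w$ be any convex combination of the functions $\pm1_S$. Sampling $J^2$ terms and bounding the variance gives a weight $w$ with $\mathbf E_{\mathcal M}|w-\bar w|\le\varepsilon$. So some basic metric has $\langle\bar w,d-e\rangle\le10\varepsilon$.

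By the minimax theorem, some convex combination $\bar e$ of basic metrics supported on the support of $\mu$ is a $10\varepsilon$-simulator. Sampling $J^2$ of its terms gives a short metric $\tilde d$ with $\mathbf E_{\mathcal M}|\tilde d-\bar e|\le\varepsilon$. ∎

### A.2 Generalization

**Lemma 13.** *Let $Y\sim\mu^K$, and fix $I\subseteq[K]$ with $K\ge(4|I|+2)/\varepsilon$. If $\psi:\mathcal X^2\to[-1,1]$ is determined by $(y_i)_{i\in I}$, then*
$$\Pr\Big[\big|\mathbf E_{\mu_Y^2}\psi-\mathbf E_{\mu^2}\psi\big|>2\varepsilon\Big]\le2\exp(-\varepsilon^2K/8).$$

*Proof.* Keep $\psi$, and replace the coordinates in $I$ by fresh draws. This moves the empirical mean by at most $4|I|/K$ and makes the sample independent of $\psi$. The diagonal terms bias the new empirical mean by at most $2/K$. Each coordinate affects it by at most $4/K$. McDiarmid's inequality, with deviation $\varepsilon$, gives the bound. ∎

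*Proof of Theorem 2.* By Hoeffding's inequality, all $a_S$ are within $\varepsilon$ of their means with probability at least $0.9$.

Describe a short metric supported on $Y$ by the indices of its $q$ individuals, their labels, and its signed comparisons. There are at most $(K|\Sigma|)^q(2|\mathcal C|)^{J^4}$ descriptions. Apply Lemma 13 to $1_Sd$ and to $1_Se$, for every $S$ and every description. A union bound shows that all these empirical means are accurate to $2\varepsilon$ with probability at least $0.9$, provided
$$K\ge CJ^2\big(q\log(K|\Sigma|)+J^4\log|\mathcal C|\big).$$
This holds for a suitable $K=\mathrm{poly}(J,\log|\Sigma|)\log|\mathcal C|$.

On these events, Lemma 12 applied to $\mu_Y$ gives a short metric that passes Step 3, since $11\varepsilon+2\varepsilon+\varepsilon=14\varepsilon$. Any short metric that passes has true error at most $14\varepsilon+2\varepsilon+\varepsilon=17\varepsilon$. Theorem 5, with $5J$ in place of $J$, supplies the template. ∎

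*Proof of Corollary 3.* Take the short metric of Lemma 12. Its value at $(x,y)$ is determined by applying the equality test and its $J^4$ comparisons to the pairs $(x,y)$, $(x,z)$ and $(y,z)$, for its $q$ individuals $z$. Compute these $O(qJ^4)$ bits and look up the value in a table. ∎

*Proof of Corollary 4.* Suppose $\mathcal M\le\kappa\mu^2$. An $(\varepsilon/\kappa)$-universal template gives a labeling $\sigma$ with error at most $\varepsilon$ under $\mathcal M$. For every weight $w$, the metric (1) with all $\sigma_i=\sigma$ satisfies $\langle w,d-e\rangle\le\varepsilon$.

The last two paragraphs of the proof of Lemma 12 work for any $\mathcal M$. They give a $3\varepsilon$-simulator that is an average of $J^2$ such metrics. It lies in a known family of at most $|\Sigma|^N(2|\mathcal C|)^{J^4}$ metrics. With $O_{\varepsilon,\kappa}(N+\log|\mathcal C|)$ samples, estimate to within $\varepsilon$ every $\langle1_S,d\rangle$, and every $\langle1_S,e\rangle$ for $e$ in this family. The member that best matches the estimates is a $7\varepsilon$-simulator. Rescale $\varepsilon$.

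For arbitrary $\mathcal M$, the empirical distribution of $O(N^2/\varepsilon^2)$ pairs is within $\varepsilon$ of $\mathcal M$ in $\ell_1$ with probability at least $0.9$. It therefore gives accurate estimates for all metrics at once. Output the metric that best matches the $a_S$. ∎

## B Deferred proofs from Section 4

**Proof of Lemma 6.** Start with $g=0$. Consider the functions $h=\frac12(u(x)v(y)+u(y)v(x))$ for $u,v:\mathcal X\to\{\pm1\}$, and the function $h=1[g<\eta]$. While one of them has $\mathbf E[(G-g)h]>\theta$, replace $g$ by $g+\theta h$, clipped to $[0,1]$.

Each step lowers $\mathbf E(G-g)^2$ by more than $\theta^2$, so there are fewer than $\theta^{-2}$ steps. At termination, part 1 follows from symmetry and convexity. Part 2 follows from $\mathbf E[G\cdot1[g<\eta]]\le\eta+\theta$.

Let $\omega(x)$ be a string of length $\lceil\theta^{-2}\rceil$ with one symbol per step, padded with blanks. A step of the first kind records $(u(x),v(x))$, and a step of the second kind records a special symbol. Define $\Gamma$ on any two such strings by replaying the steps, skipping positions where the two symbols are blank or of different kinds. This $\Gamma$ is symmetric and does not depend on $\mathcal X$, $\mu$ or $G$. ∎

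**Proof of Lemma 7.** Let $Q$ be a common denominator of $\nu$, and let $W$ contain $Q\nu(\lambda)$ copies of each type $\lambda$. Form a graph with parts $V_0,V_1,V_2$, each a copy of $W\times[2J]$. Call the second coordinate the *level*.

Consider a vertex of type $\lambda$ and level $u$, and a vertex in a later part of type $\lambda'$ and level $u'$, with $(\lambda,\lambda')\notin H$. Between $V_0,V_1$ or $V_1,V_2$, join them if $u'-u\ge a(\lambda,\lambda')$. Between $V_0,V_2$, join them if $u'-u<b(\lambda,\lambda')$. We say such an edge lies *above* $(\lambda,\lambda')$.

The types of every triangle form a member of $Z$. So there are fewer than $(6JQ)^3/R(\beta)$ triangles, and deleting at most $36\beta J^2Q^2$ edges destroys them all. Let $D'$ consist of the pairs $(\lambda,\lambda')$ above which at least $JQ^2\nu(\lambda)\nu(\lambda')/3$ edges were deleted. Then $\nu^2(D')\le108\beta J$.

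Given $(\lambda,\lambda',\lambda'')\in Z$, choose copies of the three types and $u\in[J]$ uniformly and independently. The levels
$$u,\qquad u+a(\lambda,\lambda'),\qquad u+a(\lambda,\lambda')+a(\lambda',\lambda'')$$
lie in $[2J]$ and give a triangle. So one of its three edges is deleted with probability at least $1/3$. That edge is uniform on a set of edges above one side, and this set has size $JQ^2$ times the $\nu^2$-measure of the side. Hence the side lies in $D'$. Let $D_0$ be the symmetric closure of $D'$. ∎

**Proof of Lemma 8.** We use the following consequence of [5, Theorem 3].

> Give each point $i$ of a finite set a weight $p_i>0$, and each unordered pair of distinct points the cost $p_ip_j$. Suppose nonnegative distances are specified on some pairs, no fully specified triangle violates the triangle inequality, and the unspecified pairs have total cost $h$. Then some pseudometric agrees with the specified distances, except on pairs of total cost at most $5.174h$.

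Take the points $\Lambda\times\{0,1,2\}$, where $(\lambda,i)$ has weight $\nu(\lambda)$. Specify the distance between distinct points $(\lambda,i)$ and $(\lambda',i')$ whenever $(\lambda,\lambda')\notin D_1$. Let it be $b(\lambda,\lambda')$ if $\{i,i'\}=\{0,2\}$, and $a(\lambda,\lambda')$ otherwise. Since $D_1$ hits every member of $Z$, no specified triangle is violated. Also $h\le\frac92\nu^2(D_1)$.

Obtain $D$ from $D_1$ by adding, in both orders, the types of every pair whose distance the theorem changes. Then
$$\nu^2(D)\le(1+9\cdot5.174)\,\nu^2(D_1)\le48\varphi=3\varepsilon.$$
Suppose $(\lambda_0,\dots,\lambda_j)$, with $j\ge 2$, has no side in $D$. Apply the triangle inequality of the pseudometric along $(\lambda_0,0),(\lambda_1,1),\dots,(\lambda_{j-1},1),(\lambda_j,2)$. It gives $b(\lambda_0,\lambda_j)\le\sum_ia(\lambda_{i-1},\lambda_i)$, so the sequence is not a violation. ∎

**Proof of Lemma 9.** Given $\nu$, start with $\bar\nu$ uniform. Suppose a test $T$ of $\bar\nu$ has discrepancy greater than $\xi$. Pass from $\nu^3$ to $\bar\nu^3$ one coordinate at a time. This yields a section $F\subseteq\Lambda$ of $T$, obtained by fixing two coordinates, with $|\nu(F)-\bar\nu(F)|>\xi/3$.

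Choose $\psi=\pm1_F$ with $\mathbf E_\nu\psi-\mathbf E_{\bar\nu}\psi>\xi/3$. Multiply $\bar\nu$ by $1+\xi\psi/6$ and normalize. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, the divergence $\mathrm{KL}(\nu\|\bar\nu)$ falls by at least $\xi^2/36$. The process therefore stops within $36\xi^{-2}\ln|\Lambda|$ steps.

Given the current $\bar\nu$, a step is specified by a test, a coordinate, two types and a sign. This is one of $18|\Lambda|^2$ choices. Let $\mathcal N$ contain every distribution reachable within the stated number of steps. ∎

### B.1 A direct proof of Lemma 8 with $\varphi=\varepsilon^{14}$

**Lemma 14.** *Let $(V_0,\nu_0),\dots,(V_j,\nu_j)$ be finite probability spaces of full support, arranged in a cycle. Suppose a distribution on their product has each consecutive marginal at most $\kappa\,\nu_i\times\nu_{i+1}$. Then some distribution $\pi$ with the same consecutive marginals satisfies*
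$$\Pr_\pi[(v_i,v_l)\in E]\le\kappa^{1/2}\,(\nu_i\times\nu_l)(E)^{1/4}$$
*for all distinct nonconsecutive $i,l$ and all $E\subseteq V_i\times V_l$.*

*Proof.* Let $\pi$ have maximum entropy subject to these marginals. Given two nonconsecutive coordinates, the two arcs between them are independent. Otherwise, making them conditionally independent would preserve the marginals and raise the entropy.

Rename the positions $i,\,l-1,\,l,\,i-1$ as $1,2,3,4$. At a random point drawn from $\pi$, write $\pi_{2|14}$ and so on for conditional probabilities. Write $p_{13}$ and so on for the densities of pair marginals relative to the product measures. Each of the likelihood ratios
$$F_1=\frac{\pi_{2|14}}{\pi_{2|134}}=\frac{\pi_{2|14}}{\pi_{2|13}},\qquad F_2=\frac{\pi_{1|23}}{\pi_{1|234}}=\frac{\pi_{1|23}}{\pi_{1|24}},\qquad F_3=\frac1{p_{24}}$$
has expectation at most $1$. Their product is $p_{13}/(p_{14}p_{23})\ge p_{13}/\kappa^2$. Hölder's inequality gives
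$$\mathbf E_{\nu_i\times\nu_l}\,p_{13}^{4/3}=\mathbf E_\pi\, p_{13}^{1/3}\le\kappa^{2/3}.$$
A second application of Hölder's inequality, with exponents $4/3$ and $4$, proves the claim. ∎

Now suppose $\nu^2(D_1)\le J^{-14}$. Every violation has $j<J$. Fix $j$. Put nonnegative weights on the violations of length $j$ missed by $D_1$, so that the marginal on each of the $j+1$ sides is at most $\nu^2$. We claim that the total weight is less than $J^{-3}$.

Otherwise, normalize the weights, and attach to $\lambda_i$ the partial sum $t_i=\sum_{l\le i}a(\lambda_{l-1},\lambda_l)\in\{0,\dots,J-1\}$. Apply Lemma 14 with $\kappa=J^5$, taking each $\nu_i$ to be $\nu$ times the uniform measure. Being a violation missed by $D_1$, with correct partial sums, is a conjunction of conditions on cyclically consecutive coordinates. So $\pi$ is still supported on such violations.

Each pair $(\lambda_0,\lambda_i)$ with $2\le i<j$ lies in $D_1$ with probability at most $J^{5/2}J^{-7/2}=1/J$. Hence some such violation has none of these pairs in $D_1$. Using $a\le b$, induction gives
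$$b(\lambda_0,\lambda_i)\le a(\lambda_0,\lambda_{i-1})+a(\lambda_{i-1},\lambda_i)\le t_i\qquad(2\le i\le j).$$
At $i=j$ this is a contradiction, which proves the claim.

By linear programming duality, there are functions $f_0,\dots,f_j\ge0$ on $\Lambda^2$, one for each side, with $\sum_i\mathbf E_{\nu^2}f_i<J^{-3}$, whose values sum to at least $1$ on each of these violations. The pairs on which some $f_i\ge1/J$ hit them all and have measure at most $J^{-2}$. Add these pairs and their reversals to $D_1$, for every $j$. The resulting set $D$ has measure at most $3\varepsilon$. ∎

## C Hardness for metric simulators

### C.1 Independent pairs

**Lemma 15.** *Let $G$ be a tripartite graph with parts $V_0,V_1,V_2$ of size $n$. Suppose $G$ is an edge-disjoint union of at least $64\varepsilon n^2$ triangles and has at most $\delta n^3$ triangles in all. Let $K=\lfloor\varepsilon/(10\delta)\rfloor$, and assume $\varepsilon^2K\ge40$.*

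*Take $\mathcal X=V(G)$ and $\mathcal C=\{S_1,S_2\}$, where $S_2$ consists of the edges between $V_0$ and $V_2$, and $S_1$ of the other edges. Consider the instances $(\mu,d)$ for which $\mathcal C$ is $12\varepsilon$-large. Then:*

1. *a learner for these instances needs more than $\varepsilon^2K/40-1$ samples;*
2. *a family containing an $\varepsilon$-simulator for each of them has at least $0.4\exp(\varepsilon^2K/8)$ members.*

*Proof.* Let $U$ be uniform on $\mathcal X$, and let $p=U^2(S_2)\ge128\varepsilon/9$. Then $U^2(S_1)=2p$. For a metric $e$, write $\psi_e=(1_{S_2}-1_{S_1})e$. Summing the triangle inequality over the edge-disjoint triangles gives
$$\mathbf E_{U^2}\,\psi_e\le0\qquad\text{for every metric }e.\tag2$$

Draw $Y\sim U^K$. The hidden distribution is $\mu_Y$. The hidden metric is $d_Y=\min(1,\mathrm{dist}/4)$, where distance is measured in the graph of $S_1$-edges with both ends in $Y$. This graph is bipartite, with $V_0\cup V_2$ on one side. So within $Y$, pairs in $S_1$ have $d_Y=1/4$, and pairs in $S_2$ have $d_Y=1$ unless they have a common neighbor in $Y$. The expected $\mu_Y^2$-measure of these exceptional pairs is at most $K\delta\le\varepsilon/10$.

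Call $Y$ *typical* if the exceptional pairs have measure at most $\varepsilon$, and the $\mu_Y^2$-means of $1_{S_1}$, $1_{S_2}$ and $1_{S_2}-\frac141_{S_1}$ are within $2\varepsilon$ of their $U^2$-means. By Markov's inequality and Lemma 13, $Y$ is typical with probability at least $0.85$.

For typical $Y$, the collection $\mathcal C$ is $12\varepsilon$-large and $\mathbf E_{\mu_Y^2}\psi_{d_Y}\ge p/2-3\varepsilon$. Every $\varepsilon$-simulator $e$ therefore satisfies
$$\mathbf E_{\mu_Y^2}\,\psi_e\ge p/2-5\varepsilon>2\varepsilon.\tag3$$
By (2) and Lemma 13, a fixed metric satisfies (3) with probability at most $2\exp(-\varepsilon^2K/8)$. This proves part 2.

Now consider a learner with $m\le\varepsilon^2K/40-1$ samples. Fix its coins and the $2m$ indices in $[K]$ of its sampled individuals. These are independent of $Y$. There are at most $5^m$ possible sequences of distances, and for each sequence the output is determined by at most $2m$ coordinates of $Y$. By (2) and Lemma 13, the learner outputs a metric satisfying (3) with probability at most
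$$2\cdot5^m\exp(-5(m+1))<0.02.$$
A correct learner would do so with probability at least $0.85\cdot\frac23$. ∎

**Proof of Theorem 10.** For part 1, the minimality of $R$ gives an $n$-vertex graph with fewer than $2n^3/R(32\varepsilon)$ triangles that cannot be made triangle-free by deleting $32\varepsilon n^2$ edges. A maximal family of edge-disjoint triangles in it has more than $32\varepsilon n^2/3$ members.

Take three copies of the vertex set, and place each triangle of the family across them in all six ways. The resulting graph satisfies Lemma 15 with $\delta=12/R(32\varepsilon)$. Here $\varepsilon^2K\ge40$ for small $\varepsilon$, because $R$ is superpolynomial.

For part 2, Behrend [3] gives a set $\mathcal B\subseteq[r]$ with no nontrivial three-term progression and $|\mathcal B|\ge r\exp(-C\sqrt{\log r})$. Membership is decided by bounding digits and summing their squares, so it has circuits of size $\mathrm{polylog}\,r$.

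Let $n=2r+1$ and $V_i=\mathbb Z_n$. Take the edge-disjoint triangles $(v,v+b,v+2b)$ for $v\in\mathbb Z_n$ and $b\in\mathcal B$. Any triangle in their union gives a solution of $b+b'=2b''$ in $\mathcal B$, so there are no other triangles. For $\log r=\Theta(\log^2(1/\varepsilon))$, with a small enough constant, Lemma 15 applies with $\delta=1/n$. There are $2^{O(k\log(k+\log n))}$ circuits of size $k$. By part 2 of the lemma, some instance needs size $n^{\Omega(1)}$. ∎

### C.2 Correlated pairs

**Proof of Theorem 11.** Other values of $N$ than those below are handled by adding individuals of probability zero.

*Dense pairs.* Let $\mathcal X=\{0,1,2\}\times[n]\times\{\pm1\}$. Let $V_i$ be the part with first coordinate $i$, and let $U$ be uniform. Let $S_2$ contain all pairs between $V_0$ and $V_2$. Let $S_1$ contain all pairs between $V_1$ and $V_0\cup V_2$. Write $\chi=1_{S_1}-1_{S_2}$.

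Choose independent uniform signs $r_{i,u}$, and put $h(i,u,b)=b\,r_{i,u}$. Let $d(x,y)=1[h(x)\ne h(y)]$, and let $\mathcal M$ have density $1+\chi(x,y)h(x)h(y)$ relative to $U^2$. Since $h$ is balanced on each part, this is a $2$-dense distribution.

Put $\Psi(e)=-\langle\chi,e\rangle$. Then $\Psi(d)=2/9$. Every metric has $\mathbf E_{U^2}[\chi e]\ge0$ by the triangle inequality, so
$$\Psi(e)\le-\mathbf E_{U^2}\big[\chi(x,y)^2\,h(x)h(y)\,e(x,y)\big].$$

Suppose the learner takes $m\le n/10$ samples. Condition on its coins, its samples, and the at most $2m$ signs they involve. This fixes its output $e$, and the other signs remain independent and uniform.

Pairs involving a revealed sign contribute at most $4m/(3n)\le2/15$ to the right side. The rest is a sum of $O(n^2)$ orthogonal mean-zero terms $r_{i,u}r_{i',u'}$ with coefficients $O(n^{-2})$, so it has variance $O(n^{-2})$. With probability $1-o(1)$,
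$$\Psi(d)-\Psi(e)\ge 4/45-o(1)>2\varepsilon,$$
and $e$ is not an $\varepsilon$-simulator.

*Arbitrary pairs.* Let $\mathcal X=\{x_i^0,x_i^1,y_i:i\in[n]\}$, and choose independent uniform bits $r_{ij}$. Put $d(x_i^0,x_i^1)=0$ and $d(x_i^b,y_j)=(1+r_{ij})/2$. Give all other distinct pairs distance $1$. This is a metric, because after identifying $x_i^0$ with $x_i^1$ all distances between distinct points lie in $[1/2,1]$.

The distribution $\mathcal M$ picks $(i,j)$ uniformly and returns $\{x_i^0,x_i^1\}$ or $\{x_i^{r_{ij}},y_j\}$ with equal probability. Let $S_*$ contain the pairs $\{x_i^0,x_i^1\}$. For $b\in\{0,1\}$, let $S_b$ contain the pairs $\{x_i^b,y_j\}$. Put
$$\Psi(e)=\big\langle1_{S_1}-1_{S_0}-\tfrac121_{S_*},\,e\big\rangle=\frac1{2n^2}\sum_{i,j}\Big[(2r_{ij}-1)\,e(x_i^{r_{ij}},y_j)-\tfrac12e(x_i^0,x_i^1)\Big].$$
By the law of large numbers, $\Psi(d)=1/8+o(1)$ with probability $1-o(1)$.

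Condition on the coins and the $m\le n^2/10$ samples of a learner with output $e$. At most $m$ bits are revealed, and each of their terms is at most $1$. The other terms are independent and bounded. Their means are
$$\tfrac12\big(e(x_i^1,y_j)-e(x_i^0,y_j)-e(x_i^0,x_i^1)\big)\le0.$$
So with probability $1-o(1)$, we have $\Psi(e)\le1/20+o(1)$ and hence $\Psi(d)-\Psi(e)>\frac52\varepsilon$. Again $e$ is not an $\varepsilon$-simulator. ∎
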